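# A Sharp Smoothness Threshold for Debiasing Underreported Counts, and the Number of Audits Needed Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

The GRAUD algorithm of Jiang and Xie estimates event counts $n$ from binomially underreported data on a graph with $M$ vertices. Its guarantee concerns $\log n$. We determine how far this guarantee can be strengthened to the relative $\ell_1$ error of $n$ itself.

We take the worst case over log-linear models with squared misfit at most $A$ and log discovery probabilities with Laplacian energy at most $B$. Here $M^{a_0}\le A\le M/2$ for a fixed $a_0>0$, and the expected reports and covariate predictions are large and comparable across vertices. On the two-dimensional torus, consistency requires $B-B^*\to-\infty$, where $B^*=16\pi\log(M/A)$ for $A\ge\sqrt M$ and $B^*=4\pi\log^2M/\log A$ otherwise. For well-conditioned designs, GRAUD is consistent under this same condition. No planar graph of bounded degree tolerates $B$ of larger order than $\log M$.

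Above the threshold, on dyadic tori with $A=M^a$ and $B$ proportional to $\log M$, we find the exact exponent of the number of vertices whose true counts must be audited. Sequential audits are polynomially cheaper than one-stage audits, for example $M^{1/4}$ against $M^{3/4}$.

## 1 Introduction

Records of crimes, infections and emergency calls contain only the events that someone reported. A basic model takes the recorded count in region $i$ to be $y_i\sim\operatorname{Binomial}(n_i,p_i)$, where the true count $n_i$ and the discovery probability $p_i$ are both unknown. One observation per region cannot separate the two without further structure.

Jiang and Xie [1] supply such structure: $\log n$ is nearly linear in known covariates, and $\log p$ has small Laplacian energy on the graph of neighboring regions. Taking logarithms makes their estimator, GRAUD, a convex program. Their recovery theorem accordingly bounds the error in $\log n$. Their experiments, however, report the relative $\ell_1$ error in $n$, which also controls the error in the total number of events.

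These two criteria can disagree on a geographic map. In two dimensions, a dip of depth $\log M$ in $\log p$ costs energy of order only $\log M$. Such a dip barely affects the mean squared error on the log scale, yet it can conceal almost all events.

This paper measures that gap, for large and comparable expected reports (Section 2 and Assumption 1). On every graph, we bound the minimax count error from both sides by one exponential functional. We then obtain the exact threshold on the square torus and grid, and a logarithmic ceiling for all bounded-degree planar graphs. Finally, on dyadic tori, we find how many validated counts restore consistency.

### 1.1 Related work

The binomial $n$ problem with replicated observations is studied in [2–4]. For underreported Poisson counts, it is well known that only the product of the rate and the reporting probability is identified. The usual remedies are validation data [5] and informative priors [6]. Our coupling uses this Poisson thinning identity inside the binomial model.

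Regression with a graph-smooth component appears in [7]. Minimax bounds are known for graph-smooth functions [8] and for a slope under spatial confounding [9]. These works use quadratic loss on the linear scale and give no threshold for exponentiated signals. The fact that Laplacian penalties permit spikes in dimension two and higher is familiar from semi-supervised learning [10].

Our analytic tools adapt classical ones. The constant $16\pi$ comes from the Moser–Trudinger inequality, and our examples are Moser's truncated logarithms [11]; see [12] for the scale-invariant form. We use the duality with the logarithmic Hardy–Littlewood–Sobolev inequality of Carlen and Loss [13] and Beckner [14]. The second branch of the threshold corresponds to lattice sup-norm inequalities such as those in [15]. The planar result rests on a resistance bound of Gurel-Gurevich and Nachmias [16].

Auditing resembles estimating $\int e^f$ from values of $f$. Holzmüller and Bach [17] study this problem on $C^m$ balls, where adaptive and nonadaptive deterministic queries have the same rate. Mathé and Novak [18] show that adaptivity helps for log-concave weights. Neither setting covers Dirichlet balls in the critical dimension. Our sequential design borrows from adaptive dyadic approximation [19] and adaptive cluster sampling [20]. To our knowledge, the statistical threshold and both audit exponents are new.

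Section 2 defines the problem and Section 3 the algorithms. Section 4 states the results, Section 5 works through an example, and Section 6 concludes. Proofs are in the Appendix.

## 2 Problem setting

Let $G=(V,E)$ be a simple connected graph with $M$ vertices. Its Laplacian $L$ satisfies $f^TLf=\sum_{\{i,j\}\in E}(f_i-f_j)^2$, which we call the energy of $f$. We observe independent counts
$$y_i\sim\operatorname{Binomial}(n_i,p_i),\qquad i\in V.$$
Write $u=\log n$, $v=\log p$ and $\tilde y=\log y$. The covariate matrix $X$ is known, $P$ is the orthogonal projection onto its column space $\operatorname{col}(X)$, and $H=I-P$. The norm $\|\cdot\|$ is Euclidean.

Let $\Theta(A,B)$ consist of the pairs $(n,p)\in\mathbb N^M\times(0,1]^M$ such that, for some $z\in\operatorname{col}(X)$,
$$\|u-z\|^2\le A,\qquad v^TLv\le B,\tag{1}$$
$$N\le n_ip_i\le\Lambda N,\qquad N\le e^{z_i}\le\Lambda N\qquad(i\in V).\tag{2}$$
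Thus $A$ and $B$ bound the quantities $\epsilon_u$ and $\epsilon_v$ of [1]. Condition (2) says that neither the expected reports nor the covariates single out an exceptional region. Dropping it enlarges the class and preserves all our lower bounds.

The risk of an estimator and the minimax risk are
$$\mathcal R(\hat n)=\sup_{\Theta(A,B)}\mathbb E\min\Big\{1,\frac{\|\hat n-n\|_1}{\|n\|_1}\Big\},\qquad \mathcal R=\inf_{\hat n}\mathcal R(\hat n).$$
Consistency means that the risk tends to zero as $M\to\infty$.

An *audit* of vertex $i$ reveals $n_i$. A *one-stage* procedure sees $y$ and then chooses all its audits at once. A *sequential* procedure may also use the outcomes of earlier audits. Both may randomize. We write $\mathcal R_k^{\rm one}$ and $\mathcal R_k^{\rm seq}$ for the minimax risks with at most $k$ audits.

**Remark 1.** Like the recovery theorem of [1], condition (1) restricts only the size of the residual $u-z$. Our lower bounds make no claim about the narrower model in which the residuals are known to be independent Gaussians.

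## 3 Debiasing algorithms: GRAUD and two audit designs

Fix $\lambda_1,\lambda_2>0$. By GRAUD we mean the estimator $\hat n=e^{\hat u}$, where $(\hat u,\hat v)$ solves the program of [1]:
$$\min_{u\ge\tilde y,\ v\le0}\ \|\tilde y-u-v\|^2+\lambda_1v^TLv+\lambda_2u^THu.\tag{3}$$
All our estimators may be defined arbitrarily when some $y_i=0$.

The audit designs run on the nearest-neighbor torus $\mathbb Z_\ell^2$, with $M=\ell^2$ and $\ell$ a power of two. An audit gives the estimate $\hat g_i=\log(n_i/y_i)$ of $-v_i$. Each design partitions $V$ into dyadic squares $Q$, assigns each square a value $\hat g_Q$, and returns
$$\hat n_i=y_ie^{\hat g_Q}\qquad(i\in Q).\tag{4}$$
The only tuning parameter is $k_0$, a power of four.

**Algorithm 1 (one-stage).** Divide $V$ into $k_0$ equal squares. Audit one uniformly random vertex $i$ in each square $Q$, and set $\hat g_Q=\hat g_i$.

**Algorithm 2 (sequential).** Divide $V$ into $k_0\le M/4$ equal squares, all active. Repeat the following steps.

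1. Split each active square into four children.
2. In each child $Q$, audit $2\lceil12\log M\rceil+1$ independent uniform vertices. Let $\hat g_Q$ be the median of their values $\hat g_i$.
3. If the children are single vertices, declare them all final and stop.
4. Otherwise keep active the $k_0$ children with the largest $|Q|e^{\hat g_Q}$, and declare the others final.

Algorithm 2 uses $O(k_0\log^2M)$ audits.

## 4 Theoretical Analysis

### 4.1 Properties of the binomial model

The following assumption is in force throughout.

**Assumption 1.** The constant $\Lambda\ge4$ is fixed, $1\le A\le M/2$, and $N\ge144(M/A)\log M$. Some $z^0\in\operatorname{col}(X)$ satisfies $4N\le e^{z_i^0}\le\Lambda N$ for all $i$.

There is no upper limit on $N$, so larger counts do not remove any of our lower bounds. Put
$$\sigma=\sqrt{A/M},\qquad \delta=\min_{\|f\|=1}f^T(L+H)f,\qquad h=\max_iP_{ii},\qquad \rho=\sqrt{h(A+B)/\delta}.$$
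The null-space assumption of [1] says exactly that $\delta>0$; if $\delta=0$ we set $\rho=\infty$. Since $h\ge1/M$ and $\delta\le1$, we have $\rho\ge\sigma$.

We always take $M$ sufficiently large. Positive constants $c,C$ may change from line to line. They depend only on $\Lambda,\lambda_1,\lambda_2$ and the quantities declared fixed.

**Remark 2.** Every bounded-degree graph has a design with
$$\rho\le C\log N\sqrt{(A+B)/M}.\tag{5}$$
Take $\Lambda=4e$ and the single covariate $x=\log(4N)\mathbf 1+\mathbf 1_U$, where at least half of the edges leave $U$. Then $h\le4/M$ and $x^TLx\ge c\|x\|^2/\log^2N$. Also $(Pf)^TL(Pf)\le2f^TLf+C\|Hf\|^2$ for all $f$. Hence $\delta\ge c/\log^2N$.

**Lemma 1.** If $Z$ is binomial or Poisson with mean $m\ge N$, then $\mathbb P(|\log(Z/m)|>\sigma/2)\le2M^{-3}$.

This follows from the Chernoff bound $\mathbb P(|Z/m-1|>\sigma/4)\le2e^{-m\sigma^2/48}$.

Call $w\in[0,\infty)^V$ a *profile* if $\|w\|^2\le A/4$ and $w^TLw\le B$. Set $W(w)=\sum_ie^{w_i}$ and $m(w)=\sum_ie^{z_i^0+w_i}$. The next lemma adds a profile to $\log n$ and subtracts it from $\log p$ without changing the distribution of the reports.

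**Lemma 2.** (a) For every profile $w$,
$$2\mathcal R\ge1-m(0)/m(w)-4M^{-2}.$$
(b) On the torus, if profiles $w'\le w$ differ at $D$ vertices, then
$$2\mathcal R_k^{\rm one}\ge1-\Lambda W(w')/W(w)-kD/M-4M^{-2}.$$
If $w'=0$, the same bound holds for $\mathcal R_k^{\rm seq}$.

The proof uses only the error in $\sum_in_i$. All lower bounds below therefore hold even for estimating the total.

### 4.2 Recovery limits

Define
$$\Psi_G(A,B)=\sup\Big\{\sum_{i:\,w_i\ge1}e^{w_i}:\ w\ge0,\ \|w\|^2\le A,\ w^TLw\le B\Big\}.$$

**Theorem 1 (every graph).** Under Assumption 1,
$$c\min\Big\{1,\ \sigma+\frac{\Psi_G(A/4,B)}M\Big\}\le\mathcal R\le\mathcal R(\mathrm{GRAUD})\le C\Big(\rho+\frac{\Psi_G(A,B)}M\Big).$$
Moreover, for each parameter in $\Theta(A,B)$, with probability at least $1-2M^{-2}$,
$$\|\hat u-u\|^2\le C(A+B)/\delta\le CM\rho^2.\tag{6}$$

Thus $\rho$ controls the log-scale error, and $\Psi_G/M$ is the additional price of the count scale.

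**Remark 3.** We prove (6) directly because the bound for $u$ printed in [1, Theorem 3] lacks a necessary term in $\epsilon_v$. If $y_i=n_ip_i$ for all $i$ and $Hu=0$, that bound gives $\hat u=u$. When all $p_i<1$, stationarity in (3) then forces $\hat v=v$ and $Lv=0$. This fails for nonconstant $p$.

On the torus, $\log\Psi_G$ is governed by
$$\psi(A,B)=\max_{0\le s\le\log A}\Big\{s+\sqrt{\tfrac{B}{4\pi}(\log A-s)}\Big\}=\begin{cases}\log A+B/(16\pi),&B\le16\pi\log A,\\[2pt]\sqrt{B\log A/(4\pi)},&B\ge16\pi\log A.\end{cases}$$
In the first case the hidden events occupy a patch of vertices. In the second, the patch has shrunk to bounded size. The equation $\psi(A,B^*)=\log M$ has the solution
$$B^*=\begin{cases}16\pi\log(M/A),&A\ge\sqrt M,\\[2pt]4\pi\log^2M/\log A,&A\le\sqrt M.\end{cases}$$

**Theorem 2 (sharp threshold).** Fix $a_0\in(0,1)$. Let $G=\mathbb Z_\ell^2$, and let Assumption 1 hold with $A\ge M^{a_0}$. For every $B\ge0$,
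$$c\min\Big\{1,\ \sigma+\frac{e^{\psi(A,B)}}M\Big\}\le\mathcal R\le\mathcal R(\mathrm{GRAUD})\le C\Big(\rho+\frac{e^{\psi(A,B)}}M\Big).\tag{7}$$
As $M\to\infty$:

1. A consistent estimator exists only if $B-B^*\to-\infty$.
2. If $B-B^*\to-\infty$ and $\rho\to0$, then GRAUD is consistent.
3. If $B-B^*\to+\infty$, then $\liminf\mathcal R\ge1/2$.

On the planar $\ell\times\ell$ grid, the same statements hold with $\psi(A,4B)$ in place of $\psi(A,B)$ and $B^*/4$ in place of $B^*$.

No other planar map of bounded degree raises this logarithmic order. The next theorem also separates the smoothness measures $v^TLv$ and $p^TLp$, which [1] treats as interchangeable.

**Theorem 3 (planar graphs).** Fix $a_0\in(0,1)$ and $\Delta$. Let $G$ be planar with degrees at most $\Delta$, and let Assumption 1 hold with $A\ge M^{a_0}$. There is a constant $C$ such that:

1. If $B\ge C\log M$, then $\mathcal R\ge1/2-o(1)$.
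2. If $v^TLv\le B$ is replaced by $p^TLp\le B$ in (1), the same conclusion holds as soon as $B\ge C/\log M$.

### 4.3 The cost of auditing

Let $A=M^a$ and $B=4\pi b\log M$. The threshold is then $b=b^*(a)$, where $b^*(a)=1/a$ for $a\le1/2$ and $b^*(a)=4(1-a)$ for $a\ge1/2$.

**Theorem 4 (audit exponents).** Fix $a\in(0,1)$, $b>b^*(a)$ and $\kappa\ge0$. Let $G=\mathbb Z_\ell^2$ with $\ell\to\infty$ through powers of two. Let Assumption 1 hold with $A,B$ as above, and let $k=\lfloor M^\kappa\rfloor$. Define
$$\kappa_{\rm seq}=\begin{cases}b/4,&b\le2,\\1-1/b,&b\ge2,\end{cases}\qquad\quad \kappa_{\rm one}=\min\Big\{1,\ \frac{b+\sqrt{b^2-4b(1-a)}}2\Big\}.$$

1. If $\kappa<\kappa_{\rm one}$, then $\liminf\mathcal R_k^{\rm one}\ge1/2$. If $\kappa>\kappa_{\rm one}$, then $\mathcal R_k^{\rm one}\to0$.
2. If $\kappa<\kappa_{\rm seq}$, then $\liminf\mathcal R_k^{\rm seq}\ge1/2$. If $\kappa>\kappa_{\rm seq}$, then $\mathcal R_k^{\rm seq}\to0$.

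Algorithms 1 and 2 attain the respective upper bounds, with no condition on $\rho$.

We always have $\kappa_{\rm seq}<\kappa_{\rm one}$. When $\kappa_{\rm one}<1$, the ratio $\kappa_{\rm one}/\kappa_{\rm seq}$ lies strictly between two and four.

The cost is also discontinuous at the threshold. Below it, no audit is needed if $\rho\to0$. As $b$ decreases to $b^*(a)$ from above, $\kappa_{\rm seq}$ tends to $1-a>0$.

## 5 Worked example

Take the torus with $N=M$, $a=13/16$ and the design of Remark 2. Then $b^*(a)=3/4$. For every fixed $b$, (5) and (6) show that GRAUD has root mean squared error $O(M^{-3/32}\log M)$ on the log scale, with high probability. The table evaluates Theorems 2 and 4; it involves no simulation.

| $b$ | Count risk without audits | Sequential audit exponent | One-stage audit exponent |
|---|---|---|---|
| $1/2$ | of order $M^{-1/16}$ | no audits needed | no audits needed |
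| $1$ | at least $1/2-o(1)$ | $1/4$ | $3/4$ |
| $2$ | at least $1/2-o(1)$ | $1/2$ | $1$ |
| $4$ | at least $1/2-o(1)$ | $3/4$ | $1$ |

The log-scale guarantee has the same order in all four rows.

## 6 Conclusion

In the class studied here, and for well-conditioned designs on square lattices, GRAUD's log-scale guarantee extends to counts up to an explicit logarithmic energy budget. No estimator is consistent beyond that budget. On the torus, validation data restore consistency at a polynomial cost that depends strongly on whether they are collected sequentially. Sharp constants for irregular planar maps, and the cost of auditing in a fixed number of rounds, remain open.

## Appendix

### A.1 Proof of Lemma 2

Let $w'\le w$ be profiles. Take independent Poisson variables $y_i,\xi_i,\zeta_i$ with respective means
$$\tfrac12e^{z_i^0},\qquad e^{z_i^0}\big(e^{w_i'}-\tfrac12\big),\qquad e^{z_i^0}\big(e^{w_i}-e^{w_i'}\big).$$
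Put $n'=y+\xi$, $n=n'+\zeta$, $p'=e^{-w'}/2$ and $p=e^{-w}/2$. Given $n$, the $y_i$ are independent $\operatorname{Binomial}(n_i,p_i)$. The same holds with $(n',p')$ in place of $(n,p)$.

Let $\mathcal E$ be the event that every $n_i$ and $n_i'$ is within a factor $e^{\sigma/2}$ of its mean. Lemma 1 gives $\mathbb P(\mathcal E^c)\le4M^{-2}$. On $\mathcal E$,
$$\|\log n-z^0\|\le\|w\|+\sigma\sqrt M/2\le\sqrt A,$$
and $n_ip_i$ is within a factor two of $e^{z_i^0}/2$. The energy of $\log p$ equals that of $w$. Hence $(n,p)\in\Theta(A,B)$, and likewise $(n',p')\in\Theta(A,B)$.

Run a procedure under both truths, with the same $y$ and the same random seed. Let $\mathcal H$ be the event that the run under $n'$ audits a vertex where $w\ne w'$. Outside $\mathcal H$ the two runs coincide and give the same estimated total $\hat T$. With $T=\sum n_i\ge T'=\sum n_i'$, the two losses on $\mathcal E\setminus\mathcal H$ sum to at least
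$$\min\{1,|\hat T-T|/T\}+\min\{1,|\hat T-T'|/T'\}\ge1-T'/T.$$
Given $T$, the variable $T'$ is $\operatorname{Binomial}(T,m(w')/m(w))$. Take expectations, interpreting $T'/T$ as $m(w')/m(w)$ when $T=0$. Twice the worst-case risk is then at least
$$1-m(w')/m(w)-4M^{-2}-\mathbb P(\mathcal H).$$
With no audits and $w'=0$, this is (a).

For (b), translate both profiles by the same element of the torus. The law of the set audited under $n'$ does not depend on the translation. For one-stage procedures, this is because the law of $y$ does not. For sequential procedures with $w'=0$, it is because the law of $(y,n')$ does not. Averaging over translations therefore gives one with $\mathbb P(\mathcal H)\le kD/M$. For every translation, $m(w')/m(w)\le\Lambda W(w')/W(w)$. ∎

### A.2 Proof of Theorem 1

*Lower bound.* The constant profile $w=\sigma/2$ gives $1-m(0)/m(w)\ge\sigma/3$. For any profile, put $S=\sum_{w_i\ge1}e^{w_i}$. Then $m(w)-m(0)\ge NS$ and $m(0)\le\Lambda NM$, so
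$$1-m(0)/m(w)\ge S/(\Lambda M+S).$$
Apply Lemma 2(a) to both choices. The term $4M^{-2}$ is absorbed because $\sigma\ge M^{-1/2}$.

*Log-scale bound.* Fix $(n,p)\in\Theta(A,B)$ with its vector $z$. By Lemma 1, with probability at least $1-2M^{-2}$,
$$|\tilde y_i-u_i-v_i|\le\sigma/2\quad\text{for all }i.\tag{8}$$
Work on this event. The truth is feasible for (3) and has objective value at most $C(A+B)$. Put $d=\hat u-u$ and $d'=\hat v-v$. Comparing objective values and using the triangle inequality gives
$$\|d+d'\|^2+d'^TLd'+\|Hd\|^2\le C(A+B).$$
Since $\|Hd'\|\le\|Hd\|+\|d+d'\|$, we obtain $\delta\|d'\|^2\le C(A+B)$. As $\delta\le1$, (6) follows.

*GRAUD has no large peaks.* We may assume $\rho\le1$, since the loss is at most one. Let $\hat z=P\hat u$. Then
$$\|\hat z-z\|_\infty\le\sqrt h\,(\|d\|+\sqrt A)\le C.$$
So all entries of $\hat z$ and $\tilde y$ equal $\log N+O(1)$.

Let $j$ minimize $\hat v_j$, and suppose $\hat v_j<0$. Stationarity in $v_j$ gives
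$$\hat u_j+\hat v_j-\tilde y_j=-\lambda_1(L\hat v)_j\ge0.$$
In particular $\hat u_j>\tilde y_j$. Stationarity in $u_j$ then shows that the same quantity equals $\lambda_2(\hat z_j-\hat u_j)$. Hence $\hat u_j\le\hat z_j$ and $\hat v_j\ge\tilde y_j-\hat z_j\ge-C$. Thus $\hat v\ge-C$ everywhere.

Each $\hat u_i$ either equals $\tilde y_i$ or, by stationarity, is a convex combination of $\tilde y_i-\hat v_i$ and $\hat z_i$. Therefore $\hat n_i\le CN$ for all $i$.

*Count-scale bound.* Let $w=(-v-\log\Lambda)_+$. By (2), $-v_i\le u_i-\log N\le u_i-z_i+\log\Lambda$. Truncation does not increase energy, so
$$\|w\|^2\le A,\qquad w^TLw\le B,\qquad n_i\le\Lambda^2Ne^{w_i}.\tag{9}$$
If $w_i<1$, both $n_i$ and $\hat n_i$ are at most $CN$, and so $|\hat n_i-n_i|\le CN|d_i|$. If $w_i\ge1$, then $|\hat n_i-n_i|\le CNe^{w_i}$. Since $\|n\|_1\ge NM$, the loss is at most
$$C\big(\|d\|/\sqrt M+\Psi_G(A,B)/M\big).$$
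Now use (6). The failure probability of (8) is at most $C\rho$. ∎

### A.3 Estimates on the torus

Here $G=\mathbb Z_\ell^2$. Let $|x|$ be the Euclidean length of a shortest representative of $x$, and put $q(i,j)=1+|i-j|^2$. For all $r>0$, counting lattice points and summing over dyadic shells gives
$$\#\{j:q(i,j)\le r\}\le Cr,\qquad\sum_{j:\,q(i,j)>r}q(i,j)^{-2}\le C/r.\tag{10}$$
We also use $\sum_{x\in\mathbb Z^2,\,0<|x|\le r}|x|^{-2}=2\pi\log r+O(1)$ for $r\ge1$. The first lemma is standard, and we include its proof for completeness.

**Lemma 3.** Let $L^+$ be the pseudoinverse of $L$. Uniformly in $\ell\ge3$, the effective resistance $\Omega(i,j)=(e_i-e_j)^TL^+(e_i-e_j)$ equals $\frac1{2\pi}\log q(i,j)+O(1)$.

*Proof.* Let $x=i-j\ne0$, with $d=|x_1|\ge|x_2|$. The eigenvalues of $L$ are $\lambda(\theta)=4-2\cos\theta_1-2\cos\theta_2$, for $\theta\in(2\pi/\ell)\mathbb Z^2\cap(-\pi,\pi]^2$. For $\theta\neq0$ they satisfy $1/\lambda(\theta)=|\theta|^{-2}+O(1)$. Hence
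$$\Omega(i,j)=\frac2M\sum_{\theta\ne0}\frac{1-\cos(\theta\cdot x)}{|\theta|^2}+O(1).$$
There are $O(M/d^2)$ terms with $|\theta|\le1/d$, each of size $O(d^2)$, so they contribute $O(1)$. Over $|\theta|>1/d$, the part without the cosine contributes $\frac1\pi\log d+O(1)$.

For the cosine part, fix $\theta_2$. The sequence $\mathbf 1_{|\theta|>1/d}|\theta|^{-2}$ has supremum and total variation at most $C\min(d^2,\theta_2^{-2})$ in $\theta_1$. Partial sums of $e^{\mathrm i\theta_1x_1}$ have modulus at most $\ell/(2d)$. Summation by parts bounds the whole cosine part by
$$\frac CM\cdot\frac\ell d\sum_{\theta_2}\min(d^2,\theta_2^{-2})\le\frac CM\cdot\frac\ell d\cdot\ell d=C.\qquad∎$$

**Lemma 4 (local Moser–Trudinger inequality).** Let $g^TLg\le B$, $t\in\mathbb R$, and let $S\subset V$ satisfy $1\le|S|\le\alpha$. Suppose each $i\in S$ has at least $\alpha/4$ vertices $j$ with $|i-j|\le3\sqrt\alpha$ and $g_j\le t$. Then, for an absolute constant $C_0\ge1$,
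$$\log\sum_{i\in S}e^{g_i}\le t+\max_{0\le s\le\log|S|}\Big\{s+\sqrt{\tfrac B{4\pi}\big(\log(C_0\alpha)-s\big)}\Big\}\le t+\psi(C_0\alpha,B).$$

*Proof.* Let $\nu$ be the probability vector on $S$ proportional to $e^g$, and let $s\in[0,\log|S|]$ be its entropy. Then
$$\log\sum_{i\in S}e^{g_i}=s+\langle\nu,g\rangle.\tag{11}$$

Let $I,J$ be independent with law $\nu$, and put $Y=q(I,J)\sqrt{\nu_I\nu_J}$. For $x>0$,
$$\mathbb P(Y\le x,\ \nu_J\le\nu_I\mid I=i)\le\sum_j\min\Big\{\nu_i,\frac{x^2}{\nu_iq(i,j)^2}\Big\}\le Cx,$$
by (10) with $r=x/\nu_i$. Symmetry gives $\mathbb P(Y\le x)\le Cx$, and hence $\mathbb E\log_+(1/Y)\le C$.

Define $K_1=\log_+(\alpha/q)$ and $K_2=\log\max(q,\alpha)$, so that $-\log q=K_1-K_2$. Since $\alpha/q(I,J)=Y^{-1}\sqrt{\alpha\nu_I}\sqrt{\alpha\nu_J}$,
$$\nu^TK_1\nu\le C+\mathbb E\log_+(\alpha\nu_I)\le C+\log\alpha-s+\frac{|S|}{e\alpha}.\tag{12}$$
The last step uses $\nu_i\log_+(1/(\alpha\nu_i))\le1/(e\alpha)$.

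Given $I$, choose $I'$ uniformly among the vertices that the hypothesis provides for $I$. Choose $J'$ from $J$ in the same way, independently. Their common law $\nu'$ satisfies $\nu_j'\le4/\alpha$ and $\langle\nu',g\rangle\le t$. By (10), $\sum_jK_1(i,j)\le C\alpha$, so $\nu'^TK_1\nu'\le C$.

Put $f=\nu-\nu'$. Since $K_1$ has nonnegative entries, (12) gives $f^TK_1f\le\log\alpha-s+C$. Moving one argument by at most $3\sqrt\alpha$ changes $K_2$ by $O(1)$. Therefore
$$f^TK_2f=\mathbb E\big[K_2(I,J)-K_2(I',J)-K_2(I,J')+K_2(I',J')\big]=O(1).$$
As $\sum f_i=0$ and $\|f\|_1\le2$, Lemma 3 yields
$$f^TL^+f=-\tfrac12\sum_{i,j}f_if_j\Omega(i,j)\le\tfrac1{4\pi}(\log\alpha-s+C).$$
Finally, $\langle\nu,g\rangle-t\le\langle f,g\rangle\le\sqrt{B\,f^TL^+f}$. Substitute this in (11). ∎

**Lemma 5 (Moser functions).** Let $\gamma>1$, $1\le R\le\ell/4$ and $0<t\le\log R^2$. Put
$$w(x)=\gamma\min\{t,\log_+(R^2/|x|^2)\},\qquad w(0)=\gamma t.$$
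Then $w=\gamma t$ on at least $R^2e^{-t}/2$ vertices, and $\#\{w>\gamma s\}\le CR^2e^{-s}$ for $0\le s<t$. Moreover,
$$\|w\|^2\le C\gamma^2R^2,\qquad W(w)\le M+C_\gamma R^2e^{(\gamma-1)t},\qquad w^TLw\le4\pi\gamma^2(t+C_1),$$
where $C$ and $C_1$ are absolute.

*Proof.* The first two claims count lattice points in discs of radius at least one. Integrating the level-set bound against $2\gamma^2s\,ds$ and $\gamma e^{\gamma s}ds$ gives the next two.

For the energy, let $r=Re^{-t/2}\ge1$. An edge $\{x,x+e_j\}$ contributes only if $r-1\le|x|\le R+1$. Since $w$ is $2\gamma$-Lipschitz, the edges with $|x|<2$ contribute $O(\gamma^2)$. Each other edge contributes at most $4\gamma^2(x_j^2|x|^{-4}+O(|x|^{-3}))$. The sum is at most
$$4\gamma^2\big(2\pi\log(R/r)+O(1)\big)=4\pi\gamma^2(t+O(1)).\qquad∎$$

**Lemma 6.** Fix $K>0$. There are $\alpha_0,B_0$ such that the following holds for $\alpha_0\le\alpha\le M/2$ and $B\le K\log\alpha$.

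(a) $\Psi_G(\alpha,B)\le Ce^{\psi(\alpha,B)}$.

(b) If $B\ge B_0$, some $w\ge0$ supported on at most $C\alpha$ vertices satisfies $\|w\|^2\le\alpha/4$, $w^TLw\le B$ and $\sum_{w_i\ge1}e^{w_i}\ge ce^{\psi(\alpha,B)}$.

*Proof.* (a) If $\|w\|^2\le\alpha$, then $S=\{w\ge1\}$ has at most $\alpha$ vertices. Every ball of radius $3\sqrt\alpha$ has at least $\min(M,4\alpha)\ge2\alpha$ vertices, so at least $\alpha$ of them lie outside $S$. Thus Lemma 4 applies with $t=1$, to $S$ or to any nonempty subset of it. In the stated range, $\psi$ has bounded derivative in $\log\alpha$. Hence $\psi(C_0\alpha,B)\le\psi(\alpha,B)+C$.

(b) Apply Lemma 5 with
$$\gamma=\max\Big\{2,\sqrt{\tfrac B{4\pi\log\alpha}}\Big\},\qquad R^2=c_1\alpha,\qquad t=\frac B{4\pi\gamma^2}-C_1-\log\frac1{c_1}.$$
Here $\gamma$ is bounded in terms of $K$, so a small constant $c_1\le1/8$ ensures $\|w\|^2\le\alpha/4$. We have $B/(4\pi\gamma^2)=\min\{B/(16\pi),\log\alpha\}$. Thus $1\le t\le\log R^2$ once $\alpha_0$ and $B_0$ are large. The energy is at most $B$.

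The vertices where $w=\gamma t$ contribute at least $R^2e^{(\gamma-1)t}/2$. For either value of $\gamma$, we have $\log\alpha+(\gamma-1)B/(4\pi\gamma^2)=\psi(\alpha,B)$, which proves the claim. ∎

### A.4 Proof of Theorem 2

Take $K=32\pi/a_0^2$, so that $B^*\le\frac12K\log A$. We prove (7) in three ranges.

- For $B_0\le B\le K\log A$, it follows from Theorem 1 and Lemma 6.
- For $B<B_0$, the upper bound follows in the same way. The lower bound holds because $e^\psi/M\le CA/M\le C\sigma$.
- For $B>K\log A$, we have $e^\psi\ge M$. The upper bound is trivial, and the lower bound follows because $\mathcal R$ is nondecreasing in $B$.

On $[0,K\log A]$, the derivative of $\psi$ in $B$ lies between two positive constants. Hence $e^\psi/M\to0$ exactly when $B-B^*\to-\infty$. This proves statements 1 and 2.

If $B-B^*\to+\infty$, apply Lemma 6(b) with energy budget $\min(B,K\log A)$. It gives a profile with $W(w)/M\to\infty$. Lemma 2(a) then proves statement 3.

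For the planar grid, reflect a function across its sides to obtain a function on $\mathbb Z_{2\ell}^2$. Its squared norm, energy and exponential sum are each multiplied by four. This gives Lemma 6(a) with $\psi(\alpha,4B)$.

Conversely, center the function of Lemma 5 at a corner of the grid. The energy sum now runs over one quadrant, with the axes contributing $O(\gamma^2)$. The energy is therefore at most $\pi\gamma^2(t+C)$, while the other estimates change only by constants. This gives Lemma 6(b) with $\psi(\alpha,4B)$. The rest of the proof is unchanged. ∎

### A.5 Proof of Theorem 3

We use [16, Lemma 3.6], which states the following. There is $c_\Delta>0$ such that, in a finite planar graph with degrees at most $\Delta$ and for every $r\ge1$, all but a fraction $c_\Delta^{-1}r^{-1/3}\log r$ of the vertices $o$ admit a set $U$ with
$$|U|\le r/c_\Delta,\qquad R_{\rm eff}(o\leftrightarrow V\setminus U)\ge c_\Delta\log r.$$

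Take $r=\lceil M^{a_0/2}\rceil$. For large $M$ such a vertex exists, and $U\ne V$. The Dirichlet principle gives $f:V\to[0,1]$ with $f_o=1$, $f=0$ outside $U$, and $f^TLf\le C/\log M$.

For statement 1, take $w=2f\log M$, which has energy at most $C\log M$. For statement 2, take $w=-\log(1-(1-M^{-2})f)$. Then $p=e^{-w}/2$ satisfies $p^TLp\le f^TLf\le C/\log M$. The proof of Lemma 2 uses the energy of $w$ only to verify the smoothness constraint, so it applies in this case too.

In both cases $\|w\|^2\le4|U|\log^2M\le A/4$ and $e^{w_o}=M^2$. Thus $m(0)/m(w)\le\Lambda/M$, and Lemma 2(a) finishes the proof. ∎

### A.6 Proof of Theorem 4

*The exponents.* The function $b^*$ is strictly decreasing, and $b^*(1-\kappa_{\rm seq})=b$. Hence $1-\kappa_{\rm seq}<a$. For fixed $a'\in(0,1)$, the ratio $\psi(M^{a'},B)/\log M$ does not depend on $M$, and
$$\frac{\psi(M^{a'},B)}{\log M}-1\quad\text{has the sign of}\quad a'-(1-\kappa_{\rm seq}).\tag{13}$$

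Let $\phi(s)=s+\sqrt{b(a-s)}$ on $[0,a]$. Its maximum exceeds one because $b>b^*(a)$. The inequality $\phi(s)>1$ is equivalent to $(1-s)^2<b(a-s)$. Solving this quadratic shows that $\{\phi>1\}$ is an interval with left endpoint $s_*=1-\kappa_{\rm one}$, and that $\phi<1$ on $[0,s_*)$.

*Sequential lower bound.* Let $\kappa<\kappa_{\rm seq}$, and choose $a'$ with $1-\kappa_{\rm seq}<a'<\min(a,1-\kappa)$. By Lemma 6(b) and (13), there is a profile $w$ supported on $D\le CM^{a'}$ vertices with $W(w)/M\to\infty$. Since $kD/M\to0$, Lemma 2(b) with $w'=0$ gives the claim.

*One-stage lower bound.* Let $\kappa<\kappa_{\rm one}$. Choose $s\in(0,a)$ with $\phi(s)>1$ and $s<1-\kappa$. Put $\gamma=(1-s)/(a-s)>1$. Then
$$\gamma^2(a-s)<b,\qquad(\gamma-1)(a-s)=1-a.$$
Choose $\varepsilon\in(0,s)$ with $\gamma^2(a-s+\varepsilon)<b$. Let $w'\le w$ be the functions of Lemma 5 with $R^2=c_1A$ and respective truncation levels
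$$t'=(a-s)\log M,\qquad t=(a-s+\varepsilon)\log M.$$
Both are profiles when $c_1$ is small and $M$ is large. They differ only on $\{w>\gamma t'\}$, which has $D\le CM^s$ vertices. Lemma 5 also gives
$$W(w')\le CM,\qquad W(w)\ge cM^{1+(\gamma-1)\varepsilon}.$$
Since $kD/M\to0$, Lemma 2(b) gives the claim.

*A common step for the upper bounds.* Fix $(n,p)\in\Theta(A,B)$ and work on the event (8). All estimates below are uniform in $(n,p)$. Put $g=-v$ and $W_Q=\sum_{i\in Q}e^{g_i}$. Then $W_V\ge M$ and $\|n\|_1\ge NW_V$. Also $|\hat g_i-g_i|\le\sigma/2\to0$.

Let $t_Q$ be the median of $g$ over the sample drawn for $Q$, so that $|\hat g_Q-t_Q|\le\sigma/2$. Call $Q$ *rough* if $\max_Qg-\min_Qg>1/\log M$. Single vertices are never rough.

Let $B_Q$ be the energy of $g$ inside $Q$. Reflecting $Q$ onto a torus and applying Lemma 3 gives
$$(\max_Qg-\min_Qg)^2\le CB_Q\log M.$$
Over any partition into squares, $\sum B_Q\le B=O(\log M)$. So a partition has at most $C\log^4M$ rough squares. On the other squares, (4) gives $|\log(\hat n_i/n_i)|\le\sigma+1/\log M$. Therefore
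$$\frac{\|\hat n-n\|_1}{\|n\|_1}\le o(1)+\frac C{W_V}\sum_{Q\text{ rough}}\big(W_Q+|Q|e^{t_Q}\big).\tag{14}$$
It remains to bound each summand by $CM^{-c}W_V$, in expectation or on an event of high probability.

*One-stage upper bound.* If $\kappa\ge1$, take $k_0=M$ and audit every vertex. Otherwise let $\kappa_{\rm one}<\kappa<1$, and let $k_0$ be the largest power of four not exceeding $M^\kappa$. Then $|Q|\le4M^{1-\kappa}$ and $1-\kappa<s_*$.

The function $w=(g-\log\Lambda)_+$ satisfies (9). As in Lemma 6(a), Lemma 4 applies to $w$ with $\alpha=A$, $t=1$ and $S=Q\cap\{w\ge1\}$, whenever this set is nonempty. Hence
$$W_Q\le e\Lambda|Q|+M^{\max_{[0,1-\kappa]}\phi+o(1)}\le M^{1-c}.$$
The partition is deterministic, and $\mathbb E[|Q|e^{t_Q}]=W_Q$. So the right side of (14) has expectation $o(1)$.

*Sequential upper bound.* Choose $\kappa'$ with $\kappa_{\rm seq}<\kappa'<\min(1,\kappa)$. Let $k_0$ be the power of four in $[M^{\kappa'},4M^{\kappa'})$. For large $M$, Algorithm 2 uses at most $k$ audits.

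Regard the samples for all dyadic squares as drawn in advance. There are fewer than $2M$ such squares. By Hoeffding's inequality, a sample of size $r\ge24\log M$ has its median outside the interquartile range with probability at most $2e^{-r/8}\le2M^{-3}$. So with probability $1-O(M^{-2})$, every dyadic square satisfies
$$\#\{i\in Q:g_i\le t_Q\}\ge|Q|/4,\qquad\#\{i\in Q:g_i\ge t_Q\}\ge|Q|/4.\tag{15}$$
Work on this event as well.

The second inequality in (15) gives $|Q|e^{t_Q}\le4W_Q$ for every dyadic square. A final square that is not a single vertex was outranked by $k_0$ disjoint squares $Q'$, and their values $W_{Q'}$ sum to at most $W_V$. Such a square therefore satisfies
$$|Q|e^{t_Q}\le CW_V/k_0.\tag{16}$$

The first inequality in (15) lets us apply Lemma 4 with $S=Q$, $\alpha=|Q|$ and $t=t_Q$. This gives $W_Q\le e^{t_Q+\psi(C_0|Q|,B)}$. The ratio
$$\frac{e^{\psi(\alpha,B)}}\alpha=\max_{0\le x\le\log\alpha}\exp\Big(-x+\sqrt{Bx/(4\pi)}\Big)$$
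is at least one and is nondecreasing in $\alpha$. Since $|Q|\le M/k_0$, (16) yields
$$W_Q+|Q|e^{t_Q}\le C\,\frac{W_V}{k_0}\cdot\frac{e^{\psi(C_0M/k_0,B)}}{M/k_0}\le CM^{-c}W_V.$$
The last step uses (13) with $a'=1-\kappa'<1-\kappa_{\rm seq}$. Substituting in (14) completes the proof. ∎
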